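# Neural Causal Models at Infinite Width: Tangles, Traps, and Trainability

Claude

*Autonomous unpublished manuscript*

## Abstract

A neural causal model (NCM) has one network per variable, wired according to a causal diagram. Xia, Lee, Bengio and Bareinboim (2021) proved that an NCM can match the observational distribution exactly, and that it then returns every identifiable effect correctly. One might hope to add that a large enough NCM can always reach such a fit by descending its loss. We show that this depends on the diagram. Some diagrams create *traps*: valleys of the population likelihood that contain no good fit and survive at every width, depth and noise dimension. Among the diagrams in which all effects are identifiable, we determine exactly when this happens. Traps can occur if and only if the diagram contains a local pattern that we call a *tangle*. Without a tangle, every model can be deformed into the true one while the loss never increases. The worst-case depth of a trap on $n$ variables is $\Theta(n)$. The napkin graph, a standard NCM benchmark, also has a trap, and adding any edge to it destroys identifiability.

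## 1 Introduction

A widely held principle of deep learning is that optimization becomes easier as networks grow. There are theorems behind it. For several standard architectures, enough width removes the spurious valleys of the loss, so that a good solution can be approached along an almost non-increasing path [4, 5, 6]. We ask whether this principle survives when the networks must respect a causal diagram.

The question matters because of how neural causal models are used. Xia et al. [1] showed that imposing the diagram costs no expressiveness (their Thm. 3), and that any constrained NCM matching the observational distribution computes identifiable effects correctly (their Corol. 2). They then seek such a model by gradient descent on the likelihood. Their guarantees assume perfect optimization, as do the extensions to counterfactuals [2] and to continuous variables [3]. Xia et al. suggest that other architectures may cope better with optimization error [1, App. B.6]. More recently, Zhu et al. [7] found that widening did not improve two neural baselines, which they attribute to unstable training. To our knowledge, no result says when added capacity can help.

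Two lines of work come closest. Population likelihoods have bad local maxima in mixture models with a fixed number of components [8], but that concerns a bounded model class. With unrestricted latent variables, the set of distributions compatible with a diagram can be non-convex, as in the bilocal scenario [9]. Non-convexity does not settle our question, because even the diagram with two variables and no edges has a non-convex model, and it is easy to fit. Related classifications concern equivalence to a latent-free model [10] and linearity of causal bounds [11].

Our contributions are the following.

1. **[Sec. 2]** We define traps in a space that contains NCMs of all sizes. We give a trap on five binary variables in which an identifiable probability of $0.999$ is reported as at most $0.06$ (Example 1). No initialization reliably avoids such traps (Corol. 1).
2. **[Sec. 3]** We prove that diagrams without tangles always admit descent (Thm. 1). When all effects are identifiable, this condition is also necessary (Thms. 2 and 3).
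3. **[Sec. 4]** We construct a trap in the napkin graph (Thm. 4) and determine the worst-case depth of traps up to a constant factor (Thm. 5).

Several tools are borrowed. The positive result uses Evans's rule for splitting a latent variable [12] and the linearity of models with one latent per c-component [13]. The negative results use Fritz's device of letting a confounded variable act as an input [14], and copies of a model with partly shared noise, as in the inflation technique [15]. Parity tests have been used before to constrain hidden mechanisms [16]. All proofs are in Appendix A.

### 1.1 Preliminaries

A causal diagram $\mathcal G$ has directed and bidirected edges on a finite set $\mathbf V$ of finite-valued variables, and no directed cycle. Variables joined by a bidirected edge are *siblings*. A *c-component* is a connected component of the bidirected edges, and a *$C^2$-component* is a maximal clique of them.

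A $\mathcal G$-constrained NCM [1, Def. 7] has one independent $\mathrm{Unif}(0,1)$ latent for each $C^2$-component, read by the members of that component. We write $I(V)$ for the *inputs* of $V$: its parents and the latents it reads. In the trainable version [1, Eq. 2], a network maps $I(V)$ to logits, and private noise draws the value of $V$ from their softmax.

We call $\mathcal G$ *fully identifiable* if no directed edge has both ends in one c-component. These are exactly the diagrams in which every interventional distribution is identifiable from a positive $P(\mathbf V)$. Necessity is [17, Thm. 3]. For sufficiency, each interventional distribution is then a product of marginals of the c-component factors, which are identifiable [17].

Logarithms are natural, and $\mathrm{kl}(p\|q)$ is the KL divergence between Bernoulli distributions. A *sign* is a variable with values $\pm1$.

## 2 Neural Causal Models of Unbounded Capacity

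To separate the effect of the diagram from that of the architecture, we allow all mechanisms at once.

**Definition 1 (Unbounded NCMs).** The space $\overline\Omega(\mathcal G)$ consists of all tuples $M=(p_V)_{V\in\mathbf V}$ of measurable conditional distributions $p_V(v\mid \mathbf{pa}_V,\mathbf u_V)$, with the $L^1$ distance. Such a model induces
$$P^M(\mathbf v)=\int\prod_{V\in\mathbf V}p_V(v\mid\mathbf{pa}_V,\mathbf u_V)\,d\mathbf u. \tag{1}$$
Given a *truth* $M^*\in\overline\Omega(\mathcal G)$ with distribution $P^*$, the loss is $\mathcal L(M)=\mathrm{KL}(P^*\|P^M)$. The truth is *positive* if $P^*>0$. ∎

Three remarks connect this space to practice.

1. **[Loss]** Up to a constant, $\mathcal L$ is the population objective of [1, Eq. 4]. It is continuous, with values in $[0,\infty]$.
2. **[Paths]** If the logits depend continuously on the weights, a continuous path of weights gives a continuous path in $\overline\Omega(\mathcal G)$, by bounded convergence. This covers vector-valued and Gaussian latents, which are functions of one uniform variable.
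3. **[Density]** ReLU networks with any fixed positive number of hidden layers become dense in $\overline\Omega(\mathcal G)$ as they widen. Indeed, positive continuous mechanisms are dense, and their logits can be approximated uniformly [18].

The next definition adapts the spurious valleys of [5].

**Definition 2 (Trap).** An open set $\mathcal T\subseteq\overline\Omega(\mathcal G)$ is a *trap* if
$$0<\inf_{\mathcal T}\mathcal L<\inf_{\partial\mathcal T}\mathcal L .$$
The two infima are its *floor* and its *rim*. Their difference is its *depth*. ∎

A training path that starts in $\mathcal T$ and stays below the rim can never leave, so it never gets below the floor. By Remarks 2 and 3, every sufficiently wide architecture has a nonempty open set of weights that lie in $\mathcal T$ and below its rim.

**Example 1.** Consider five signs and the fully identifiable diagram
$$X\to A\leftrightarrow B\leftrightarrow C\leftarrow Z,\qquad X\to Z .$$
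Fix $0<w\le10^{-3}$. Let $X,\xi_1,\xi_2$ be fair signs, and let $\nu,\nu'$ each equal $-1$ with probability $w$, all independently. Set $Z=X\nu'$ and $B=\xi_1\xi_2\nu$. Two positive models are
$$M^+:\ A=\xi_1,\ C=\xi_2,\qquad\qquad M^-:\ A=X\xi_1,\ C=Z\xi_2 .$$
Take $M^+$ as the truth. Then $\mathcal L(M^-)<0.007$, and $M^-$ lies in a trap whose rim is at least $0.28$. The effect $P(ABC=1\mid do(X=-1,Z=1))$ has true value $1-w$. Every model in the trap with loss at most $0.01$ reports at most $0.06$. ∎

The reason is a failure of coordination. The data with $X=Z$ say that either both of $A$ and $C$ respond to their parents, or neither does. To change this convention gradually, they would need a common coin telling them when to use the new one. The diagram denies them that coin, however large their networks are.

The choice of convention is also made early, possibly before the data can settle it.

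**Corollary 1 (Irreversible Commitment).** Take $k$ disjoint copies of the diagram of Example 1, and $0<w\le10^{-3}$. For every randomized procedure that turns $N$ samples into a model, there is a positive truth for which the following holds with probability at least $1-2^{-k}-Nkw$. Every continuous path that starts at the returned model, and along which the loss tends to zero, contains a model of loss at least $0.28$. ∎

Thus, however well the first $N$ samples were fitted, unlimited further data cannot correct the model by descent alone.

## 3 The Neural Training Problem

We now ask which diagrams behave like Example 1. Write $V\preceq W$ if $I(V)\subseteq I(W)$, so that $W$ sees everything that $V$ sees.

**Definition 3 (Tangle).** Two distinct variables $A,C$ that are not siblings form a *tangle* if they have common siblings $B,B'$, possibly equal, with $A\not\preceq B$ and $C\not\preceq B'$. ∎

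Tangles can be found in polynomial time. There are none when every c-component is a $C^2$-component, as in the back-door, front-door, bow and instrumental-variable graphs. There are also none in the M graph or the bidirected path on four variables. Example 1, the bidirected path on five variables, and the bidirected four-cycle each have one.

**Theorem 1 (Descent).** Let $\mathcal G$ be any diagram without a tangle. For all domains and all $M,M^*\in\overline\Omega(\mathcal G)$, there is a continuous path from $M$ to $M^*$ along which the loss for the truth $M^*$ never increases. ∎

In particular, the exact fits of a distribution form a path-connected set. This is the infinite-width version of the feasible set in the identification algorithm of Xia et al. [1, Alg. 1]. The theorem also has a finite counterpart.

**Corollary 2 (Widening Suffices).** Suppose $\mathcal G$ has no tangle, and fix a truth and $\varepsilon>0$. Take any $\mathcal G$-constrained NCM whose ReLU networks have softmax outputs and at least one hidden layer. It can be widened, without changing its mechanisms, so that some continuous path of weights ends with loss below $\varepsilon$ and never climbs more than $\varepsilon$ above an earlier value. ∎

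We turn to the converse.

**Theorem 2 (Tangles Create Traps).** Suppose some induced subgraph of $\mathcal G$ is fully identifiable and has a tangle. Then, with domains of size at most $20$, some positive truth has a trap whose floor and depth exceed an absolute positive constant. ∎

Together, the two theorems give our main result.

**Theorem 3 (Graphical Criterion for Trainability).** For a fully identifiable diagram $\mathcal G$, the following are equivalent.

- (a) $\mathcal G$ has no tangle.
- (b) For all domains and truths, every model is joined to the truth by a continuous path of non-increasing loss.
- (c) For all domains, no positive truth has a trap. ∎

The theorem suggests a remedy. In a fully identifiable diagram, complete each c-component to a clique. This removes all tangles and keeps every effect identifiable. The price is that the model no longer enforces some of the independences of the original diagram.

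## 4 The Severity of Traps

This remedy is not always available. Of the four identifiable benchmarks in [1], Theorem 1 covers three. The fourth is the napkin graph,
$$W\to Z\to X\to Y,\qquad X\leftrightarrow W\leftrightarrow Y .$$

**Theorem 4 (The Napkin Trap).** The napkin graph has a positive truth, with domains of size at most four, and a trap with these properties:

- its rim exceeds $0.13$;
- it contains a model of loss below $0.032$;
- each of its models with loss at most $0.032$ misses $P^*(Y=1\mid do(x))$ by more than $0.05$ for some $x$.

Moreover, adding any edge to the graph, while keeping it acyclic, makes $P(y\mid do(x))$ non-identifiable. ∎

So every assumption of the napkin graph is needed for identification, and together they obstruct training. Finally, we determine how deep a trap can be.

**Theorem 5 (Worst-Case Depth).** Every trap on $n$ variables has depth at most $n\log2$. Conversely, for infinitely many $n$, some fully identifiable diagram on $n$ binary variables has a positive truth and a trap whose floor and depth are both $\Omega(n)$. Each variable in this diagram has at most one parent and six siblings. ∎

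For comparison, $n$ fair coins have loss at most $n\log 2$ against any binary truth. Leaving such a trap therefore costs, up to a constant factor, as much as replacing the model by pure noise.

## 5 Conclusions

The expressiveness theorem for NCMs cannot in general be strengthened to a guarantee that descent finds a fit. For fully identifiable diagrams, a non-increasing path to the truth always exists exactly when there is no tangle (Thm. 3). Otherwise, traps can occur at every capacity. They also occur in the napkin graph (Thm. 4), and their depth can be linear in the number of variables (Thm. 5).

Two limits should be stated. Theorem 1 provides a path, which may have flat stretches, and does not say that gradient descent follows it. Outside the fully identifiable class, our sufficient conditions for descent and for traps do not cover all diagrams. A complete classification there remains open.

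## Appendix A: Proofs

### A.1 Auxiliary Lemmas

We realize each mechanism by inverting its distribution function at a private uniform variable. Write $V_{\mathbf{pa}}$ for the value of $V$ when its parents are set to $\mathbf{pa}$. Two models at distance $d$ give the same values $V_{\mathbf{pa}}$ except with probability $O(d)$. Hence the expectation of any function of finitely many such evaluations is continuous in $M$.

Every trap below has the form $\{\Sigma<0\}$ for such an expectation $\Sigma$. It is therefore open, and its boundary lies in $\{\Sigma=0\}$.

**Lemma 1.** If $s,s'$ are independent signs and $\mathbb E s\le0$, then $\Pr(s=1)\le\Pr(s\ne s')$.

*Proof.* The right side is a convex combination of $\Pr(s=1)$ and $\Pr(s=-1)$, and the first of these is the smaller. □

**Lemma 2 (Randomization).** Let $\mathbf S,\mathbf R$ be disjoint sets with no bidirected edge between them. Suppose that in the truth, the variables of $\mathbf R$ are uniform private noise and those outside $\mathbf S\cup\mathbf R$ equal constants $\mathbf o$. Let $\widetilde P^M$ be the law of $(\mathbf S,\mathbf R)$ in $M$ when we set the outside variables to $\mathbf o$ and randomize $\mathbf R$ uniformly. Then $\mathrm{KL}(P^*\|\widetilde P^M)\le\mathcal L(M)$.

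In particular, an event of $P^*$-probability one fails under $\widetilde P^M$ with probability at most $1-e^{-\mathcal L(M)}\le\mathcal L(M)$.

*Proof.* Let $Q_{\mathbf S}=\int\prod_{V\in\mathbf S}p_V\,d\mathbf u$, with the outside variables set to $\mathbf o$. Define $Q_{\mathbf R}$ and $Q^*_{\mathbf S}$ likewise, and let $\rho$ be the uniform law on $\mathbf R$. Dropping the other factors in (1) gives $P^M(\mathbf s,\mathbf r,\mathbf o)\le Q_{\mathbf S}Q_{\mathbf R}$. Since $P^*=Q^*_{\mathbf S}\rho$ and $\widetilde P^M=Q_{\mathbf S}\rho$,
$$\mathcal L(M)\ge \mathrm{KL}(P^*\|\widetilde P^M)+\mathrm{KL}(P^*\|Q^*_{\mathbf S}Q_{\mathbf R}).$$
The last term is nonnegative, because $Q^*_{\mathbf S}Q_{\mathbf R}$ is the law of a model. The final claim is data processing. □

**Lemma 3 (Positivity).** Let $M_\eta$ mix every mechanism of $M$ with the uniform distribution at weight $\eta$. Let $\mathcal L_\eta$ be the loss for the positive truth $M^*_\eta$. As $\eta\to0$:

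- (i) $\liminf\,\inf_{\mathcal A}\mathcal L_\eta\ge\inf_{\mathcal A}\mathcal L$ for every set $\mathcal A$ of models;
- (ii) $\mathcal L_\eta(M_\eta)\to\mathcal L(M)$ whenever $\mathcal L(M)<\infty$.

So a trap for $M^*$ remains a trap for $M^*_\eta$ for small $\eta$, with an arbitrarily small decrease in floor, rim and depth.

*Proof.* (i) Suppose $\eta_j\to0$, $M_j\in\mathcal A$ and $\mathcal L_{\eta_j}(M_j)\to\ell$. Pass to a subsequence with $P^{M_j}\to P$. Joint lower semicontinuity gives $\mathrm{KL}(P^*\|P)\le\ell$. Continuity in the second argument gives $\mathcal L(M_j)\to\mathrm{KL}(P^*\|P)$.

(ii) The terms with $P^*(\mathbf v)>0$ converge. In each other term, the true probability is $O(\eta)$ and both probabilities are $\Omega(\eta^{|\mathbf V|})$. That term is thus $O(\eta\log(1/\eta))$. □

### A.2 Proofs of Example 1 and Corollary 1

For any model, put
$$T_{xz}=A_xBC_z,\qquad s=A_+A_-,\qquad s'=C_+C_-,\qquad\Sigma=\mathbb E s .$$
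Let $e$ be the average of $\Pr(T_{++}=-1)$ and $\Pr(T_{--}=-1)$. The chain rule, data processing and convexity give
$$\mathcal L(M)\ge(1-w)\,\mathrm{kl}(w\|e).\tag{2}$$

The signs $s,s'$ are independent, because $A$ and $C$ share no latent. Also $ss'=T_{++}T_{--}$, so $\Pr(s\ne s')\le2e$. Suppose $\Sigma\le0$. By Lemma 1 and the identity $T_{-+}=sT_{++}$,
$$\Pr(s=1)\le2e,\qquad\Pr(T_{-+}=1)\le4e.\tag{3}$$

If $\Sigma=0$, then $e\ge1/4$, and (2) gives $\mathcal L\ge0.28$. The model $M^-$ has $\Sigma=-1$ and loss $w(1-2w)\log\frac{1-w}{w}<0.007$.

As $\mathcal L\to0$, we have $e\to w$ and $\Pr(T_{-+}=1)\to1-w$, which contradicts (3). So $\{\Sigma<0\}$ has a positive floor and is a trap. If $\mathcal L\le0.01$, then (2) gives $e\le0.015$, and (3) bounds the effect by $0.06$. This proves the claims of the example.

Inequality (2) also holds for the truth $M^-$. The same argument applied to $-s$ and $-s'$ shows that $\{\Sigma>0\}$ is a trap for that truth.

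For the corollary, give copy $j$ the truth $M^{\tau_j}$, with independent fair signs $\tau_j$. The loss is the sum of the losses of the copies. With probability at least $1-Nkw$, we have $X=Z$ in every sample of every copy. On this event the samples are independent of $\tau$.

So with probability at least $1-2^{-k}-Nkw$, the returned model has $\tau_j\Sigma_j\le0$ for some $j$. Fix a value of $\tau$ for which this bound holds. A path with loss tending to zero must reach $\tau_j\Sigma_j>0$. It therefore meets $\Sigma_j=0$, where the loss is at least $0.28$. □

### A.3 Proofs of Theorem 1 and Corollary 2

A *structure* is a directed acyclic graph on $\mathbf V$ with finitely many independent uniform latents, each read by a specified set of variables. Definition 1 and the notation $I(V)$ apply to any structure.

**Lemma 4 (Splicing).** Suppose $M$ and $M'$ differ only in the mechanisms of variables that read a latent $U$. Then a continuous path $M_t$ from $M$ to $M'$ has $P^{M_t}=(1-t)P^M+tP^{M'}$.

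*Proof.* If $U<t$, the readers of $U$ use their $M'$-mechanisms with $U/t$ in place of $U$. Otherwise they use their $M$-mechanisms with $(U-t)/(1-t)$. Splitting the integral (1) at $t$ gives the formula.

For continuous mechanisms, the path is continuous by bounded convergence. The splice is $L^1$-Lipschitz in its two endpoints, uniformly in $t$. Continuity in general follows by density. □

**Lemma 5 (Blocks).** If $\mathcal G$ has no tangle, then $\mathbf V$ has an ordered partition $\mathbf K_1,\dots,\mathbf K_m$ such that:

- (B1) for each block, some latent is read by all its members;
- (B2) if $W$ lies in a block after $\mathbf K_i$ and shares a latent with a member of $\mathbf K_i$, then $V\preceq W$ for all $V\in\mathbf K_i$.

*Proof.* Call a bidirected edge *crossing* if its ends are incomparable under $\preceq$. The blocks are the connected components of the graph on $\mathbf V$ formed by the crossing edges.

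Suppose some block is not a bidirected clique. Take a shortest path $V_0,\dots,V_k$ of crossing edges whose ends are distinct and are not siblings. Then $k\ge2$. By minimality, $V_1$ and $V_{k-1}$ are common siblings of $V_0$ and $V_k$. Since $V_0\not\preceq V_1$ and $V_k\not\preceq V_{k-1}$, this is a tangle. So every block is a clique, which gives (B1).

Next we show, for any block $\mathbf K$, that
$$V\in\mathbf K,\ W\notin\mathbf K,\ V\preceq W\quad\Longrightarrow\quad V'\preceq W\text{ for all }V'\in\mathbf K.\tag{4}$$
Let $V'$ be joined to $V$ by a crossing edge. A latent shared by $V$ and $V'$ is also read by $W$, so $V'$ and $W$ are siblings. They lie in different blocks and hence are comparable. The relation $W\preceq V'$ would give $V\preceq V'$, so $V'\preceq W$. Propagating along crossing edges proves (4).

Let $I(\mathbf K)=\bigcup_{V\in\mathbf K}I(V)$. Order the blocks by increasing $|I(\mathbf K)|$, placing singletons last among ties. Let $V\in\mathbf K_i$ and $W\in\mathbf K_j$ be siblings, with $i<j$. By (4), it suffices to show $V\preceq W$.

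The two are comparable, so suppose $W\preceq V$. Then (4) gives $I(\mathbf K_j)\subseteq I(V)\subseteq I(\mathbf K_i)$, and the ordering forces equality. Thus $V$ is comparable with every member of its block, so $\mathbf K_i=\{V\}$. The tie rule gives $\mathbf K_j=\{W\}$. Hence $I(W)=I(V)$, and $V\preceq W$ holds in this case too. □

*Proof of Theorem 1.* Say that a structure *descends* if the conclusion of the theorem holds for it. We detach the blocks in order, maintaining (B1) and (B2). A block is *detached* if it reads only one latent, whose readers are exactly its members. We show that each structure descends if the next one does, and that the last one descends.

**Detaching a block.** Let $\mathbf K$ be the next block and $\mathbf U$ the set of latents read by its members. Let $\mathbf N$ be the other readers of these latents. They lie in later blocks. By (B2), each of them reads all of $\mathbf U$ and every parent of a member of $\mathbf K$. By (B1), some $U_0\in\mathbf U$ is therefore read by exactly $\mathbf K\cup\mathbf N$.

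Replace $\mathbf U$ by two latents, $U'$ read by $\mathbf K$ and $U''$ read by $\mathbf N$. Add all arrows from $\mathbf K$ to $\mathbf N$. This creates no cycle, since a member of $\mathbf N$ that was an ancestor of $\mathbf K$ would have been its own proper ancestor.

Property (B1) persists, because a later block that was covered by a latent in $\mathbf U$ lies in $\mathbf N$. For (B2), no new pair shares a latent. Also, a later variable gains the new inputs exactly when it used to read $U_0$. So all relations $\preceq$ among later variables persist.

**From old models to new.** Given $M$, define $M'$ on the new structure as follows. The members of $\mathbf K$ decode a copy of $\mathbf U$ from $U'$ and act as before. The members of $\mathbf N$ use $U''$ and their parents to draw one common vector $\tilde{\mathbf u}$, with density proportional to
$$\prod_{V\in\mathbf K}p_V(v\mid\mathbf{pa}_V,\tilde{\mathbf u}).$$
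The draw is arbitrary if this product integrates to zero. They then act as before, with $\tilde{\mathbf u}$ in place of $\mathbf U$. Other mechanisms are unchanged. In (1), the integral over $U'$ cancels the normalizing constant. Hence $P^{M'}=P^M$.

**From new models to old.** Define a map $\iota$ as follows. Split $U_0$ into independent uniforms that serve as $U'$, $U''$ and the private noises of $\mathbf K$. Every member of $\mathbf N$ can then compute the values of $\mathbf K$ from its old inputs. It uses them in place of its new parents. Other mechanisms are unchanged. The map $\iota$ preserves the distribution, and it is continuous by the observation opening Sec. A.1.

**Transferring paths.** The models $M$ and $\iota(M')$ have the same distribution and differ only on readers of $U_0$. Lemma 4 joins them by a path of constant distribution. The same holds for $M^*$ and $\iota(M^{*\prime})$. If the new structure descends, apply $\iota$ to a non-increasing path from $M'$ to $M^{*\prime}$ and concatenate the three paths. So the old structure descends.

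**The last structure.** When all blocks are detached, $P^M=\prod_iQ_i$, where $Q_i$ integrates the mechanisms of $\mathbf K_i$ over their own latent. Splicing all blocks at once towards $M^*$ gives
$$P^{M_t}=\prod_i\big[(1-t)Q_i+tQ_i^*\big].$$
The loss is convex in $t$, nonnegative, and zero at $t=1$. It is therefore non-increasing. □

*Proof of Corollary 2.* Let $M_t$ be the path of Theorem 1. Its loss is finite, because softmax outputs are positive. By compactness, there is $\rho>0$ such that, for every $t$, a model within distance $\rho$ of $M_t$ has loss within $\varepsilon/2$ of $\mathcal L(M_t)$.

Choose times $0=t_0<\dots<t_J=1$ so that each piece of the path has diameter less than $\rho/5$. Approximate each $M_{t_j}$ within $\rho/5$ by networks of the given depths, using the original networks for $j=0$. Place these networks side by side. Between $t_j$ and $t_{j+1}$, move the output weights so that the logits interpolate linearly.

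By Hölder's inequality, the softmax of the interpolated logits is coordinatewise at least the minimum of the two endpoint distributions. So it is no farther in $\ell^1$ from the first endpoint than the second endpoint is. The resulting path stays within $\rho$ of $M_t$, which proves both claims. □

### A.4 Proofs of Theorems 2 and 3

*Proof of Theorem 2.* By Lemma 3, the truth need not be positive.

**Step 1: at most six variables.** Work in the given induced subgraph, with a tangle $A,C$ witnessed by $B,B'$. If $A\not\preceq B'$ or $C\not\preceq B$, we may take $B=B'$. Otherwise $A\preceq B'$, so $B'$ reads a latent shared by $A$ and $B$. In either case, $\{A,B,B'\}$ and $\{C,B,B'\}$ are bidirected cliques.

Since $A\not\preceq B$, there is a variable $X$ of one of two types:

- a parent of $A$ that is not a parent of $B$;
- a sibling of $A$ that is neither $B$ nor a sibling of $B$.

The second type arises from a maximal clique that contains $A$ but not $B$. Choose $Z$ in the same way for $C$ and $B'$. Possibly $X=Z$.

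By full identifiability, a variable of the parent type lies outside the c-component of $A$. Thus $X,Z\notin\{A,B,B',C\}$ for either type. Let $\mathbf R$ contain those of $X,Z$ that have the parent type, and put $\mathbf S=\{A,B,B',C,X,Z\}\setminus\mathbf R$. There is no directed edge inside $\mathbf S$, and no bidirected edge between $\mathbf S$ and $\mathbf R$. All other variables of $\mathcal G$ will be binary, and constant in the truth.

**Step 2: the truth and a decoy.** Let $\mathcal E$ be the four sign triples with product $+1$, and let $w=10^{-5}$. The variables $X$ and $Z$ carry *questions* $x,z\in\{1,2,3\}$. If $X=Z$, that variable carries both. We write $A=(\hat x,a)$ and $C=(\hat z,c)$, where $\hat x,\hat z$ are questions and $a,c$ are signs. We write $B=(b,r)\in\mathcal E\times(\mathcal E\cup\{\bot\})$, and $B'$ has the same domain.

In the truth, $x$ and $z$ are independent and uniform. A question of the sibling type is drawn from a latent shared with $A$ or $C$, respectively. Latents shared by $\{A,B,B'\}$ and by $\{C,B,B'\}$ supply independent uniform triples $\alpha,\gamma\in\mathcal E$. Set
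$$A=(x,\alpha_x),\qquad C=(z,\gamma_z),\qquad B=B'=(\alpha\gamma,r).$$
Here the product is coordinatewise. An independent shared coin sets $r=\alpha$ with probability $w$, and $r=\bot$ otherwise.

The decoy draws $\alpha,\gamma$ from $-\mathcal E$ instead. When $r\ne\bot$, it draws $r$ independently and uniformly from $\mathcal E$.

The law of $(x,z,a,c,b)$ is the same in both models. Indeed, negating both triples negates $(a,c)$ and preserves $b$. So does multiplying both by an element of $\mathcal E$ that equals $-1$ at $x$ and $z$, and this operation preserves their true law. The likelihood ratio of the truth to the decoy is thus $1$ when $r=\bot$, and at most $4$ otherwise. The decoy has loss at most $w\log4$.

**Step 3: three coupled runs.** Fix any model $M$, and write $\mathcal L=\mathcal L(M)$. A *run* is a draw from $\widetilde P^M$. Its independent *sources* are the latents, the private noises, and the values of $\mathbf R$. As $\mathbf S$ contains no directed edge, each of its variables is a function of the sources it reads directly.

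A run *passes* if all of the following hold:

- $\hat x=x$, $\hat z=z$ and $B=B'$;
- $ac=b_x$ whenever $x=z$;
- $a=r_x$ whenever $r\ne\bot$.

The truth always passes. By Lemma 2, a run of $M$ fails with probability at most $\mathcal L$.

Let $\Lambda$ be the set of sources read by both $B$ and $B'$. By the choice of $X$ and $Z$, it contains no member of $\mathbf R$, and $(x,z)$ depends only on sources outside $\Lambda$. Take three runs, indexed by superscripts, that share $\Lambda$ and are otherwise independent.

For $j=2,3$, form a hybrid run that takes the sources read by $B$ from run 1 and the rest from run $j$. It has the law of a single run. Its value of $B$ is $B^1$, and its value of $B'$ is $B'^j$. Call the experiment *good* if the three runs and both hybrids pass. This has probability at least $1-5\mathcal L$, and it implies $B^1=B^2=B^3$.

Let $E$ be the event that $x^i=z^i=i$ for $i=1,2,3$. Let $F$ be the event that, in each run $i$, both $\hat x^i,\hat z^i$ and all questions carried by $\mathbf R$ equal $i$. In a good experiment, $E$ and $F$ coincide. Define
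$$s=a^1a^2a^3,\qquad s'=c^1c^2c^3,\qquad\Sigma(M)=\mathbb E[s\,\mathbf 1_F].$$

Once the values of $\mathbf R$ are fixed, $(A^i)_i$ and $(C^i)_i$ depend on disjoint sources. The event $F$ fixes those values and restricts the two triples separately. So $s$ and $s'$ are independent given $F$. In a good experiment in which $F$ occurs, $ss'=b_1b_2b_3=1$. Lemma 1 now gives
$$\Sigma\le0\quad\Longrightarrow\quad\Pr(F,\ s=1)\le5\mathcal L,\tag{5}$$
which also holds trivially if $\Pr(F)=0$.

**Step 4: rim and floor.** If $\Sigma=0$, then (5) gives $\Pr(F)\le10\mathcal L$. The questions of different runs are independent, so
$$\prod_{i=1}^3\widetilde P^M(x=z=i)=\Pr(E)\le15\mathcal L .$$
If $\mathcal L\le2\cdot10^{-4}$, Pinsker's inequality makes each factor at least $1/9-0.01>0.1$. Hence $\Sigma=0$ always implies $\mathcal L\ge1/15000$. The decoy has $\Sigma=-9^{-3}$ and loss below $1/70000$.

Now let $\Sigma<0$. In a good experiment in which $E$ occurs and $r^1\ne\bot$, we have $s=r_1r_2r_3=1$. So (5) gives
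$$\widetilde P^M(x=z=1,\ r\ne\bot)\;\widetilde P^M(x=z=2)\;\widetilde P^M(x=z=3)\le10\mathcal L .$$
By Pinsker's inequality, the left side is at least $w/729-3\sqrt{\mathcal L/2}$. This bounds $\mathcal L$ below by an absolute positive constant. Thus $\{\Sigma<0\}$ is the required trap. □

*Proof of Theorem 3.* Theorem 1 gives (a)⇒(b), and Theorem 2 gives (c)⇒(a). For (b)⇒(c), take a model in a trap whose loss is below the rim. The truth lies outside the trap, so a non-increasing path to it would cross the boundary below the rim. This is impossible. □

### A.5 Proof of Theorem 4

Let $W,Y$ be signs. Let $Z=(i,t)$ and $X=(j,a)$ take values in $\{0,1\}\times\{\pm1\}$. The two latents supply independent signs $\xi_1,\xi_2$. In both models below, $Z$ is uniform noise, $\xi_1$ is fair, and $W=\xi_1\xi_2$:
$$\begin{aligned}
\text{truth:}&\quad X=(i,\ t\xi_1),&&Y=\xi_2,&&\Pr(\xi_2=1)=5/8;\\
\text{decoy:}&\quad X=(i,\ (-1)^it\xi_1),&&Y=(-1)^j\xi_2,&&\Pr(\xi_2=1)=1/2 .
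\end{aligned}$$
Both always pass the test "$j=i$ and $W=taY$". In both, $(Z,a)$ is uniform and independent of $Y$. So the decoy has loss $\mathrm{kl}(5/8\|1/2)<0.032$.

For any model, let $\epsilon$ be the probability of failing the test when $Z$ is randomized. Lemma 2 gives $\epsilon\le1-e^{-\mathcal L}$. Write $a_{i,t}$ for the sign in $X_{i,t}$, and put
$$s=Y_{0,+}Y_{1,+},\qquad s'=a_{0,+}a_{1,+},\qquad\Sigma=\mathbb Es .$$
The signs $s,s'$ are independent, because $X$ and $Y$ share no latent.

With probability at least $1-4\epsilon$, the test passes for all four values of $Z$. On this event, for each $i$,
$$W=a_{i,+}Y_{i,a_{i,+}}=-a_{i,-}Y_{i,a_{i,-}} .$$
This forces $a_{i,+}\ne a_{i,-}$, and then $Y_{i,+}=Y_{i,-}$. Hence $W=a_{i,+}Y_{i,+}$ for both $i$, and $s=s'$. By Lemma 1, $\Sigma\le0$ implies $\Pr(s=1)\le4\epsilon$.

If $\Sigma=0$, then $\epsilon\ge1/8$, so $\mathcal L\ge\log(8/7)>0.13$. The decoy has $\Sigma=-1$. If $\Sigma<0$, then $\Pr(Y_{0,+}=1)+\Pr(Y_{1,+}=1)\le1+4\epsilon$, so
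$$\min_xP^M(Y=1\mid do(x))\le\tfrac12+2\mathcal L .\tag{6}$$
On the other hand, $P^M(Y=1\mid do(x))=\widetilde P^M(Y=1\mid x)$, which tends to $5/8$ as $\mathcal L\to0$. So the floor is positive, and $\{\Sigma<0\}$ is a trap.

By (6), the models in the trap whose four effects are all at least $0.57$ have loss at least $0.035$. Apply Lemma 3 to the trap and to this subset. For small $\eta$, the true effects exceed $0.62$, and all three listed properties hold.

For the last claim we use a special case of the hedge criterion [19]. The effect is not identifiable if there are sets $\mathbf F'\subset\mathbf F$ such that:

- each set is connected by the bidirected edges among its members, and $X\in\mathbf F\setminus\mathbf F'$;
- every member of $\mathbf F$ has a directed path to $\mathbf F'$ inside $\mathbf F$;
- every member of $\mathbf F'$ has a directed path to $Y$ that avoids $X$.

Paths may have length zero. Seven edges can be added, and each creates such a pair:

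| Added edge | $\mathbf F$ | $\mathbf F'$ |
|---|---|---|
| $X\leftrightarrow Y$ | $X,Y$ | $Y$ |
| $Z\leftrightarrow W$, $Z\leftrightarrow X$ or $Z\leftrightarrow Y$ | $W,Z,X,Y$ | $Y$ |
| $W\to X$ or $W\to Y$ | $W,X,Y$ | $Y$ |
| $Z\to Y$ | $W,X,Y$ | $W,Y$ |

This completes the proof. □

### A.6 Proof of Theorem 5

**Upper bound.** Take $M$ in a trap, and let $M_t$ have mechanisms $(1-t)p_V+tp_V^*$. By (1), $P^{M_t}\ge(1-t)^nP^M$ and $P^{M_t}\ge t^nP^*$. Use the first bound for $t\le1/2$ and the second otherwise. This gives $\mathcal L(M_t)\le\mathcal L(M)+n\log2$. The path crosses the boundary of the trap, so taking the infimum over $M$ proves the claim.

**Construction.** There are a constant $\lambda\in[0,3)$ and arbitrarily large 3-regular graphs whose second adjacency eigenvalue is at most $\lambda$ [20]. Take one with $k$ vertices. Our variables are signs: one variable $X$, an $A_i$ for each vertex, and a $B_e$ for each edge. Thus $n=1+5k/2$.

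Add $X\to A_i$ for all $i$, and make each set $\{A_i\}\cup\{B_e:e\ni i\}$ a bidirected clique. This diagram is fully identifiable and has the stated degrees.

In the truth, $X$ is fair, $A_i=\xi_i$ and $B_{ij}=\xi_i\xi_j$. The $\xi_i$ are independent signs whose mean $\delta$ is chosen below. The decoy uses fair $\xi_i$ and sets $A_i=X\xi_i$. Its loss is $k\,\mathrm{kl}(\frac{1+\delta}2\|\frac12)\le k\delta^2$.

For any model, let $s_i=A_{i,+}A_{i,-}$, $\mu_i=\mathbb Es_i$ and $\Sigma=\frac1k\sum_i\mu_i$. The $s_i$ are independent, and the decoy has $\Sigma=-1$.

**Rim.** For $e=ij$, let $\epsilon_{e,x}$ be the probability that the test $B_e=A_iA_j$ fails under $do(x)$. Since $B_e$ does not read $X$, passing for both values of $x$ forces $s_i=s_j$. Hence
$$\epsilon_{e,+}+\epsilon_{e,-}\ge(1-\mu_i\mu_j)/2 .$$

Each test shares noise with a bounded number of others. So the tests split into a constant number $\chi$ of classes, each consisting of independent tests given $x$. Using the class with the largest total failure probability, all tests pass under $do(x)$ with probability at most $\exp(-\frac1\chi\sum_e\epsilon_{e,x})$. The truth always passes, so
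$$\mathcal L\ge\frac1{2\chi}\sum_{e,x}\epsilon_{e,x}\ge\frac1{4\chi}\sum_{e=ij}(1-\mu_i\mu_j).$$
The eigenvalue bound gives $\sum_{e=ij}\mu_i\mu_j\le\frac k2[\lambda+(3-\lambda)\Sigma^2]$. Therefore
$$\mathcal L\ge\kappa k(1-\Sigma^2),\qquad\kappa=\frac{3-\lambda}{8\chi}.\tag{7}$$
Set $\delta=\kappa/2$. The loss is at least $\kappa k$ on $\{\Sigma=0\}$, while the decoy has loss at most $\kappa k/4$.

**Floor.** Let $\bar a$ be the average of $\mathbb EA_{i,x}$ over $i$ and $x$. Since $A_{i,+}+A_{i,-}\le1+s_i$, we have $2\bar a\le1+\Sigma$. If $\Sigma<0$, then (7) gives $\mathcal L\ge2\kappa k\bar a$.

Given $x$, the $A_i$ are independent in both the model and the truth. Pinsker's and Jensen's inequalities therefore give $\mathcal L\ge\frac k2(\delta-\bar a)^2$.

Use the first bound when $\bar a\ge\delta/2$ and the second otherwise. In both cases $\mathcal L\ge k\delta^2/8$. So $\{\Sigma<0\}$ is a trap with floor and depth $\Omega(n)$. Lemma 3 makes the truth positive. □

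## Appendix B: Frequently Asked Questions

**Q1. Do traps require finely tuned truths or infinite data?**

No. The proof of Lemma 3(i) applies to any sequence of distributions converging to $P^*$. When $P^*$ is positive, the loss of a fixed model of finite loss is also continuous in $P^*$. So each trap persists for all distributions near $P^*$. These include, with high probability, the empirical distribution of a large sample.

**Q2. Can a discrete optimizer jump over the rim?**

It can if it takes a large step or restarts, and our results do not exclude this. In Example 1, models of loss at most $0.01$ have $\Pr(A_+=A_-)\le0.03$ on one side of the rim and at least $0.97$ on the other. A single step between two such models must change the response of $A$ on at least 94% of the noise values.

**Q3. Does every tangle create a trap, even without full identifiability?**

No. The diagram with $B\to A\to C$, $B\to C$ and $A\leftrightarrow B\leftrightarrow C$ has a tangle but no trap. Starting from any model, replace the mechanisms of $C$, $A$ and $B$, in that order, by that model's observational conditionals given their parents. Each replacement can be interpolated linearly without changing the distribution. Then interpolate these conditionals to the true ones. The loss along this last segment is convex and ends at zero, so it never increases.
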